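# Prediction with expert advice from noisy running totals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over a memoryless channel, a decision maker who can estimate the experts' losses can also predict well. We ask what remains of this principle when the channel has arbitrary memory, and the only guarantee is that the total loss over any $s$ consecutive rounds can be estimated with root-mean-square error $\omega(s)$. The minimax regret is determined up to absolute constants for every $\omega$, every number of experts $m$ and every horizon $n\ge\log_2m$. For fixed $m$, errors of size $\sqrt s$, as produced by Gaussian noise, lead to regret $\Theta(\sqrt n\log n)$, whereas exponential weights can incur $\Omega(n^{2/3})$. The optimal strategy is anchored to its own past at all dyadic lags. Not knowing $\omega$ is shown to cost a factor $\Theta(\sqrt{\log(n/\log m)})$.

## 1 Introduction

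In prediction with expert advice [Cesa-Bianchi and Lugosi, 2006], a decision maker spreads weight over $m\ge2$ experts for $n$ rounds and tries to do nearly as well as the best of them. Bhatt and Kostina [2024] study the version in which the losses are seen only through a channel $W$. In round $t\in[n]$:

- The decision maker chooses a distribution $p_t(c^{t-1})\in\Delta^{m-1}$ and is charged $\langle p_t,\ell_t\rangle$, where $\ell_t\in[0,1]^m$.
- The channel emits $c_t$, whose law may depend on $\ell^t$ and $c^{t-1}$.

The regret on an individual sequence $\ell^n$ is

$$\mathrm{Reg}(p,W,\ell^n):=\sum_{t=1}^n\langle \mathsf E[p_t],\ell_t\rangle-\min_{j\in[m]}\sum_{t=1}^n\ell_{tj}.\tag{1}$$

Since (1) is linear in $p_t$, deterministic strategies suffice.

The achievability theorem of Bhatt and Kostina converts estimation into prediction. If an unbiased estimate of $\ell_t$ is fed to exponential weights, the regret is controlled by its mean squared error. Their proof needs each error to be centered given the past, which can fail under intersymbol interference, colored noise or buffered reporting. Such channels often have a weaker property: their errors partly cancel over time, so that totals can be estimated well. This suggests a question.

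*If the total loss over every time interval can be estimated as accurately as over the Gaussian channel, can one predict as well as over the Gaussian channel? More generally, what regret does a given estimation accuracy guarantee?*

**Definition 1** *A profile is a nondecreasing concave function $\omega$ on $\{0,1,2,\dots\}$ with $\omega(0)=0$. A channel is $\omega$-accurate if there are estimates $\widehat\ell_t(c^t)\in\mathbb R^m$ whose errors $Z_t:=\widehat\ell_t-\ell_t$ satisfy*

$$\mathsf E\Big\|\sum_{t\in I}Z_t\Big\|_\infty^2\le\omega(|I|)^2\quad\text{for all }\ell^n\text{ and all intervals }I\subseteq[n].\tag{2}$$

*We write $\mathrm{Reg}(\omega):=\sup_W\inf_p\sup_{\ell^n}\mathrm{Reg}(p,W,\ell^n)$, where $W$ ranges over the $\omega$-accurate channels.*

No independence, stationarity or unbiasedness is assumed. Concavity costs at most a factor of 2, because the worst root-mean-square error over intervals of length at most $s$ is nondecreasing and subadditive in $s$.

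### 1.1 Main results

Logarithms are natural unless marked otherwise. Let $r:=\lfloor\log_2m\rfloor$ and $T:=n/\log m$. Assume $n\ge\log_2m$, and let $K$ be the largest integer with $r2^K\le n$. Then

$$0.72\log m\le r\le1.45\log m,\qquad r2^K>n/2,\qquad n2^{-K/2}\le\sqrt{3n\log m}.\tag{3}$$

The figure of merit of a profile turns out to be

$$\Gamma(\omega):=1+\sum_{k=0}^K\frac{\min\{\omega(2^k),2^k\}}{2^{k/2}}.$$

Theorems 1 and 2 show that, for every profile,

$$\tfrac1{240}\,\Gamma(\omega)\sqrt{n\log m}\;\le\;\mathrm{Reg}(\omega)\;\le\;10\,\Gamma(\omega)\sqrt{n\log m}.\tag{4}$$

Thus every time scale is paid for separately, and the payments add. This characterization and its proof yield the following.

- **Power-law errors.** For $\omega(s)=s^H$, with constants depending on $H$,

$$\mathrm{Reg}(\omega)=\begin{cases}\Theta\big(\sqrt{n\log m}\big),&0<H<1/2,\\ \Theta\big(\sqrt{n\log m}\,\log T\big),&H=1/2,\\ \Theta\big(n^H(\log m)^{1-H}\big),&1/2<H\le1.\end{cases}\tag{5}$$

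So the answer to the first question is no. Gaussian accuracy is the critical case, and any smaller exponent gives the noiseless order of regret.

- **Delay spread.** Suppose each loss is split into unlabeled parts, and the part delayed by $d$ rounds is at most $\mathbb P(\tau=d)$, for a given random variable $\tau$. The worst such channel has regret

$$\Theta\Big(\sqrt{n\log m}\;\mathsf E\sqrt{\min\{1+\tau,T\}}\Big).\tag{6}$$

For fixed $m$, regret $O(\sqrt n)$ can be guaranteed if and only if $\mathsf E\sqrt\tau<\infty$.

- **White noise.** Consider additive noise that has only the mean and covariance of i.i.d. $\mathcal N(0,\sigma^2)$ noise, with $\sigma^2m\le n^{1/4}$ and $n$ large. If the losses may depend on the noise, the worst such noise gives regret

$$\Theta\big(\sqrt{n\log m}+\sigma\sqrt{mn}\,\log n\big).\tag{7}$$

For individual sequences the same upper bound holds, but our lower bound lacks the factor $\log n$. In both cases the dependence on $m$ is polynomial, while it is logarithmic for Gaussian noise.

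- **Unknown profile.** A single strategy is within a factor $O(\sqrt{\log T})$ of $\mathrm{Reg}(\omega)$ for all profiles with $\omega(1)\le1$. No strategy achieves a factor of smaller order (Theorem 3).

### 1.2 Related work

Prediction of individual sequences from noisy observations was studied by Weissman and Merhav [2001], Resler and Mansour [2019], and Bhatt and Kostina [2024, 2025]. These works rely on conditionally unbiased estimates. Bhatt and Kostina [2024] name channels with memory as a direction for further work.

The closest upper bound we know for arbitrary errors is due to Bar-On and Mansour [2024]. They bound the regret of exponential weights with learning rate $\alpha$ by $\frac{\log m}\alpha+\alpha\sum_t\big(\frac12+2\|\sum_{i<t}Z_i\|_\infty\big)$, and ask whether their bounds can be improved when the errors are small. For $\omega(s)=\sqrt s$ and fixed $m$, this bound is $O(n^{3/4})$. Proposition 2 shows that no analysis of that strategy can give better than $n^{2/3}$, whereas the optimum is $\sqrt n\log n$.

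A fixed delay $d$ has profile $\min\{s,d\}$, and (4) then recovers the factor $\sqrt{1+d}$ of Weinberger and Ordentlich [2002]. Losses split anonymously over a bounded window were studied for bandits by Cesa-Bianchi et al. [2018].

Gatmiry and Schneider [2024] determine the two-expert regret for any known pattern of delays, when each loss is revealed exactly and with its time stamp. Their lower bound takes the losses to be signs of overlapping Brownian increments, and our converse adapts that idea. Their algorithm divides the losses among copies of exponential weights according to the delay pattern, which has no counterpart under (2).

Several tools have precedents. Updates that refer to several earlier iterates appear in Bousquet and Warmuth [2002] for tracking, and in the multi-anchor rule of Esposito et al. [2026] for delayed feedback. Absorbing errors into negative Bregman terms is familiar from optimistic methods [Rakhlin and Sridharan, 2013]. Our dyadic decomposition follows the pattern of the Rademacher–Menshov theorem [Kashin and Saakyan, 1989], and $\Gamma$ has the form of the series in the central limit theorem of Maxwell and Woodroofe [2000].

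### 1.3 Organization

Section 2 gives the strategy and its guarantee, and Section 3 gives the matching converse. In each, the general theorem is applied to examples before it is proved. Section 4 treats unknown profiles, and Section 5 lists what remains open. The proofs concerning exponential weights and white noise are in the appendices.

## 2 Achievability

Our strategies compute $x_t\in\Delta^{m-1}$ after seeing $\widehat\ell_t$, and play $p_t=x_{t-1}$. For $t\le0$, $x_t$ is uniform. Set $Z_t=0$ for $t\notin[n]$, and define the forward averages

$$A_k(t):=2^{-k}\sum_{i=0}^{2^k-1}Z_{t+i}.$$

The first observation is that errors at scale $2^k$ matter only through the distance that the strategy moves in $2^k$ rounds.

**Proposition 1** *For every $u\in\Delta^{m-1}$ and every integer $K'\ge0$,*

$$\begin{aligned}\sum_{t=1}^n\langle p_t-u,\ell_t\rangle\le{}&\sum_{t=1}^n\langle x_t-u,\widehat\ell_t\rangle+\frac12\sum_{t=1}^n\|x_t-x_{t-1}\|_1\\&+\frac12\sum_{k=0}^{K'-1}\sum_{t=1}^n\big|\langle x_t-x_{t-2^k},A_k(t)\rangle\big|+2\sum_{t=2-2^{K'}}^n\|A_{K'}(t)\|_\infty.\end{aligned}$$

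**Proof.** Write

$$\langle p_t-u,\ell_t\rangle=\langle x_t-u,\widehat\ell_t\rangle+\langle x_{t-1}-x_t,\ell_t-\tfrac12\mathbf 1\rangle-\langle x_t-u,Z_t\rangle.$$

The middle term is at most $\frac12\|x_t-x_{t-1}\|_1$. The last terms sum to $-S_0$, where $S_k:=\sum_{t\le n}\langle x_t-u,A_k(t)\rangle$. Now

$$S_k-S_{k+1}\overset{(a)}=\frac12\sum_{t\le n}\langle x_t-u,A_k(t)-A_k(t+2^k)\rangle\overset{(b)}=\frac12\sum_{t=1}^n\langle x_t-x_{t-2^k},A_k(t)\rangle.$$

Here (a) uses $A_{k+1}(t)=\frac12(A_k(t)+A_k(t+2^k))$. In (b) we shift the index, using $A_k(t)=0$ for $t>n$ and $x_t=x_{t-2^k}$ for $t\le0$. Sum over $k<K'$, and bound $|S_{K'}|$ using $\|x_t-u\|_1\le2$. ■

We therefore penalize movement at every dyadic lag. Let

$$a_k:=2^{-k/2}\omega(2^k),\qquad b_k:=a_k+\mathbb 1\{k=0\},\qquad\lambda_k:=2^{-k}b_k\sqrt{\frac n{8\log m}}.$$

With $D$ the Kullback–Leibler divergence, the *multiscale strategy* $p^{\rm MS}$ is

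$$x_t:=\operatorname*{argmin}_{x\in\Delta^{m-1}}\Big\{\langle x,\widehat\ell_t\rangle+\sum_{k=0}^K\lambda_kD(x\|x_{t-2^k})\Big\}.\tag{8}$$

Explicitly, with $\alpha=1/\sum_k\lambda_k$,

$$x_{tj}\propto e^{-\alpha\widehat\ell_{tj}}\prod_{k=0}^K(x_{t-2^k,j})^{\alpha\lambda_k}.$$

This is an exponential weights step taken from a geometric mean of past iterates. We analyze it with the standard three-point inequality [Chen and Teboulle, 1993].

**Lemma 1** *Let $D_i$ be the Bregman divergences of finitely many convex functions $\psi_i$, and let $\nu_i\ge0$. Suppose $x$ minimizes $\langle x,g\rangle+\sum_i\nu_iD_i(x,y_i)$ over $\Delta^{m-1}$, and each $\psi_i$ is differentiable at $x$ and $y_i$. Then for all $u\in\Delta^{m-1}$,*

$$\langle x-u,g\rangle\le\sum_i\nu_i\big[D_i(u,y_i)-D_i(u,x)-D_i(x,y_i)\big].$$

**Proof.** The bracket equals $\langle\nabla\psi_i(x)-\nabla\psi_i(y_i),u-x\rangle$, so the claim is the first-order optimality condition at $x$. ■

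When a Kullback–Leibler term has positive weight, all iterates have positive coordinates, so the lemma applies.

**Theorem 1** *If the estimates satisfy (2), then for every $\ell^n$,*

$$\mathrm{Reg}(p^{\rm MS},W,\ell^n)\le\Big(1+\sum_{k=0}^Ka_k\Big)\sqrt{\frac{n\log m}2}+7a_K\sqrt{n\log m}.\tag{9}$$

*When run on batches of a suitable length, the strategy has regret at most $10\,\Gamma(\omega)\sqrt{n\log m}$.*

**Remark 1** *Given the estimates, the strategy uses nothing about the channel except $\omega$. For $\omega=0$ it is exponential weights, and (9) is the classical bound $\sqrt{(n/2)\log m}$.*

### 2.1 Application of Theorem 1 to channels with memory

#### 2.1.1 Power-law errors

For $\omega(s)=s^H$ we have $\Gamma(\omega)=1+\sum_{k=0}^K2^{k(H-1/2)}$, which gives the upper bounds in (5). The extra anchors in (8) cannot be dropped, as the next result shows. Its proof is in Appendix A.

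**Proposition 2** *Let $m=2$ and $0<H<1$, and let $n$ be large. For every $\alpha>0$ there are sequences $\ell^n,\widehat\ell^n$ with $\|\sum_{t\in I}Z_t\|_\infty\le|I|^H$ for all intervals $I$, on which the strategy $p_{tj}\propto\exp(-\alpha\sum_{i<t}\widehat\ell_{ij})$ has regret at least $n^{1/(2-H)}/1280$.*

The exponent $1/(2-H)$ exceeds the optimal exponent $\max\{H,1/2\}$ for every $0<H<1$.

#### 2.1.2 Delay spread

Let $\tau$ take values in $\{0,1,\dots,\infty\}$, and put $h_d:=\mathbb P(\tau=d)$. A *$\tau$-spread channel* splits each $\ell_{tj}$ into parts $\ell_{tj}^{(d)}\in[0,h_d]$ that sum to $\ell_{tj}$. It outputs

$$c_{tj}=\sum_{d=0}^{t-1}\ell^{(d)}_{t-d,j}.$$

Linear intersymbol interference is the case $\ell^{(d)}_{tj}=h_d\ell_{tj}$.

Take $\widehat\ell_t=c_t$. An expert's error on an interval of length $s$ is the loss delayed into the interval minus the loss delayed out of it. Both amounts lie between $0$ and

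$$\omega_\tau(s):=\mathsf E\min\{\tau,s\},$$

so the channel is $\omega_\tau$-accurate. Summing two geometric series gives $\sum_{k\ge0}2^{-k/2}\min\{v,2^k\}\le7\sqrt v$ for $v\ge0$. Applying this with $v=\min\{\tau,2^K\}$ yields

$$\Gamma(\omega_\tau)\le8M(\tau),\qquad M(\tau):=\mathsf E\sqrt{\min\{1+\tau,2^K\}}.\tag{10}$$

Since $2^K=\Theta(T)$, Theorem 1 gives the upper bound in (6).

#### 2.1.3 White noise

Let $c_t=\ell_t+Z_t$, where the $mn$ variables $Z_{tj}$ are centered and uncorrelated with variance $\sigma^2$. We call such noise *white*. The channel has profile $\sigma\sqrt{ms}$, so Theorem 1 applies. Using Euclidean anchors saves a factor $\sqrt{\log m}$ in the noise term. Appendix B shows that the resulting regret is at most

$$\sqrt{\frac{n\log m}2}+\sigma\sqrt{mn}\,\Big(6+\frac12\log_2n\Big),\tag{11}$$

even if the losses depend on the whole noise sequence.

### 2.2 Proof of Theorem 1

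Let $u$ be the point mass on the best expert, and put $G_k(t):=\|A_k(t)\|_\infty+\mathbb 1\{k=0\}$. By (2),

$$\mathsf E\,G_k(t)^2\le2^{-k}b_k^2.\tag{12}$$

Proposition 1 with $K'=K$ and Hölder's inequality give

$$\sum_{t=1}^n\langle p_t-u,\ell_t\rangle\le\sum_{t=1}^n\langle x_t-u,\widehat\ell_t\rangle+\frac12\sum_{k=0}^K\sum_{t=1}^nG_k(t)\|x_t-x_{t-2^k}\|_1+Y,\tag{13}$$

where $Y:=2\sum_t\|A_K(t)\|_\infty$. This sum has at most $2n$ nonzero terms, so (2) and (3) give

$$\mathsf EY\le4n2^{-K/2}a_K\le7a_K\sqrt{n\log m}.\tag{14}$$

Apply Lemma 1 to (8) and sum over $t$. For each $k$, the differences $D(u\|x_{t-2^k})-D(u\|x_t)$ telescope along the $2^k$ residue classes of $t$ modulo $2^k$. Each class contributes at most $\log m$. Pinsker's inequality then gives

$$\sum_{t=1}^n\langle x_t-u,\widehat\ell_t\rangle\le\sum_{k=0}^K\lambda_k\Big(2^k\log m-\frac12\sum_{t=1}^n\|x_t-x_{t-2^k}\|_1^2\Big).$$

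Insert this in (13) and use

$$\tfrac12Gv-\tfrac12\lambda v^2\le G^2/(8\lambda).\tag{15}$$

Levels with $b_k=0$ have $G_k(t)=0$ almost surely and can be omitted. By (12), the expected contribution of any other level is at most

$$\lambda_k2^k\log m+\frac{n2^{-k}b_k^2}{8\lambda_k}=b_k\sqrt{\frac{n\log m}2}.$$

Together with (14), this proves (9). In particular, the regret is at most $8(1+\sum_ka_k)\sqrt{n\log m}$.

It remains to replace $\omega(2^k)$ by $\min\{\omega(2^k),2^k\}$. If $\omega(2^K)>2^K$, then $\Gamma(\omega)\sqrt{n\log m}\ge n/\sqrt3$ by (3), and the claim is trivial. Otherwise, let $k_0$ be the least $k\ge0$ with $\omega(2^k)\le2^k$. By concavity, the same inequality holds for all $k\ge k_0$.

Put $B=2^{k_0}$, and run the strategy on the averages over $\lfloor n/B\rfloor$ consecutive batches of length $B$. The batched problem has losses in $[0,1]^m$, profile $s\mapsto\omega(Bs)/B$, and top level $K-k_0$. Its regret is multiplied by $B$, and the leftover rounds cost at most $B$. The total is at most

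$$B+8\Big(\sqrt B+\sum_{k=k_0}^Ka_k\Big)\sqrt{n\log m}.$$

Since $\sqrt B\le1+\sum_{k<k_0}2^{k/2}$, the bracket is at most $\Gamma(\omega)$. Finally, $B\le\sqrt{Bn}\le2\Gamma(\omega)\sqrt{n\log m}$. ■

## 3 Converse

Up to constants, the worst channel with a given profile is a delay spread. It needs no randomness, and the decision maker may know it exactly.

**Theorem 2** *For every $\tau$, $m$ and $n$ there is a deterministic, time-invariant $\tau$-spread channel $W$, acting on each expert separately, such that every strategy satisfies*

$$\sup_{\ell^n}\mathrm{Reg}(p,W,\ell^n)\ge\tfrac1{30}\,M(\tau)\sqrt{n\log m}.$$

### 3.1 Application to channels with memory

#### 3.1.1 Delay spread and arbitrary profiles

Theorem 2 is the lower bound in (6). Now let $\omega$ be any profile, and put $\bar\omega(s):=\min\{\omega(s),s\}$. The increments of $\bar\omega$ are nonincreasing and lie in $[0,1]$. Hence

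$$\mathbb P(\tau\ge d):=\bar\omega(d)-\bar\omega(d-1),\qquad d\ge1,$$

defines a law on $\{0,1,\dots,\infty\}$, and $\omega_\tau=\bar\omega\le\omega$. The channel of Theorem 2 is therefore $\omega$-accurate. By (10), $\Gamma(\omega)=\Gamma(\omega_\tau)\le8M(\tau)$. This proves the lower bounds in (4) and (5).

#### 3.1.2 White noise

The errors in Theorem 2 depend on the channel input, so additive noise needs separate constructions. They are given in Appendix B.

**Proposition 3** *The following hold even if the decision maker knows the noise law.*

*(a) For some white noise of variance $\sigma^2$, every strategy has regret at least $\frac1{16}\min\{n,\sigma\sqrt{mn}\}$ on some individual sequence.*

*(b) Let $\sigma^2m\le n^{1/4}$, with $n$ larger than an absolute constant. For some white noise of variance $\sigma^2$ and some losses jointly distributed with it, every strategy has expected regret $\Omega(\sigma\sqrt{mn}\log n)$.*

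Together with (11) and the noiseless lower bound, this proves (7). Part (a) also explains why the maximum over experts is inside the expectation in (2). A separate bound on each expert's mean squared error would not give logarithmic dependence on $m$.

### 3.2 Proof of Theorem 2

We build each loss from components at all scales. A component is determined by future values of a Gaussian sequence, and the channel holds it back until those values lie in the past. The next loss is then unpredictable, yet all the components are correlated with one long-run trend.

**The channel.** Let $\kappa(d)$ be the largest $k\in\{0,\dots,K\}$ with $2^{k+1}-2\le d$. Put $\beta_k:=\mathbb P(\kappa(\tau)=k)$, and discard the levels with $\beta_k=0$. Choose $\theta_k\in[\frac12,1]$ so that the numbers $\gamma_k:=\theta_k\beta_k$ have distinct subset sums. This is possible because only finitely many hyperplanes must be avoided. Since $2^{\kappa(d)}\ge\frac14\min\{1+d,2^K\}$,

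$$\sum_k\gamma_k2^{k/2}\ge\tfrac14M(\tau).\tag{16}$$

If an input has the form $v=\sum_k\gamma_k\phi_k$ with $\phi_k\in\{0,1\}$, then the $\phi_k$ are determined by $v$. The channel splits it into the parts $h_d\theta_{\kappa(d)}\phi_{\kappa(d)}$, one for each $d$ with $h_d>0$. Any other input $v$ is split into the parts $h_dv$. In both cases the parts lie in $[0,h_d]$ and sum to $v$.

**The losses.** Let $w_1,w_2,\dots$ be i.i.d. standard Gaussians. Among the blocks $\{i2^k+1,\dots,(i+1)2^k\}$, $i\ge0$, let $I_k(t)$ be the first one that begins at or after $t$. Then

$$I_k(t)\subseteq[t,\;t+2^{k+1}-2].\tag{17}$$

Put $\xi_k(t):=\operatorname{sign}\sum_{i\in I_k(t)}w_i$.

Label the experts with vectors $\epsilon_j\in\{\pm1\}^r$ so that every such vector occurs. Divide the first $r2^K$ rounds into $r$ epochs of length $2^K$. For $t$ in epoch $q$, set

$$\ell_{tj}:=\sum_k\gamma_k\frac{1+\epsilon_{jq}\xi_k(t)}2.$$

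All later losses are zero.

**The decision maker's loss.** By (17) and the definition of $\kappa$, the part of $\ell_t$ that is delayed by $d$ is a function of $w_1,\dots,w_{t+d}$. So $c^{t-1}$ is a function of $w_1,\dots,w_{t-1}$. On the other hand, $\ell_t$ is a function of $w_t,w_{t+1},\dots$. The two are independent, and every strategy has expected loss $\frac12\sum_k\gamma_k$ in each round of each epoch.

**The best expert's loss.** Let $X_q$ be the sum of the $2^{K+1}$ variables $w_i$ with $(q-1)2^K<i\le(q+1)2^K$. For $t$ in epoch $q$, this range contains $I_k(t)$. Centered jointly Gaussian variables with correlation $\varrho\ge0$ have sign correlation $\frac2\pi\arcsin\varrho\ge\frac2\pi\varrho$. Therefore

$$\mathsf E[\xi_k(t)\operatorname{sign}X_q]\ge\frac2\pi\,2^{(k-K-1)/2}.$$

Some expert has $\epsilon_{jq}=-\operatorname{sign}X_q$ for all $q$. Comparing with this expert, the regret averaged over the losses is at least

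$$\frac12\,r2^K\sum_k\gamma_k\frac2\pi2^{(k-K-1)/2}\overset{(a)}\ge\frac{r2^{K/2}}{4\sqrt2\,\pi}M(\tau)\overset{(b)}\ge\frac{0.6}{4\sqrt2\,\pi}M(\tau)\sqrt{n\log m},$$

where (a) uses (16) and (b) uses (3). The last constant exceeds $1/30$. ■

## 4 Universality in the profile

The weights in (8) depend on $\omega$. Suppose now that the decision maker receives the estimates directly, $c_t=\widehat\ell_t$, but knows neither the channel nor its profile. We consider profiles with $\omega(1)\le1$, or equivalently $\omega(s)\le s$ for all $s$. This covers all estimates with values in $[0,1]^m$. The price of not knowing the profile is

$$\Pi:=\inf_p\;\sup_{\omega:\,\omega(1)\le1}\;\sup_{W,\ell^n}\frac{\mathrm{Reg}(p,W,\ell^n)}{\mathrm{Reg}(\omega)},$$

where $W$ ranges over the channels whose outputs satisfy (2).

**Theorem 3** *If $T=n/\log m$ exceeds an absolute constant, then $\Pi=\Theta(\sqrt{\log T})$.*

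### 4.1 Proof of achievability in Theorem 3

We let the weight of each anchor grow exponentially with the movement at its lag. Large movement would then force an impossibly large profit on the estimated losses.

Let $\tilde x$ denote the average of $x$ and the uniform distribution, and put $\widetilde D(x,y):=4D(\tilde x\|\tilde y)$. This is the Bregman divergence of a convex function that is smooth on the whole simplex, and

$$\tfrac12\|x-y\|_1^2\le\widetilde D(x,y)\le L:=4\log(2m).$$

Define

$$Q_k(t):=2^{-k}\sum_{i=1}^t\|x_i-x_{i-2^k}\|_1^2,\qquad\mu_k(t):=\exp\Big(\frac{Q_k(t)}{8L}\Big),$$

$$x_t:=\operatorname*{argmin}_{x\in\Delta^{m-1}}\Big\{\langle x,\widehat\ell_t\rangle+\sum_{k=0}^K2^{-k}\mu_k(t-1)\widetilde D(x,x_{t-2^k})\Big\}.$$

Since $\mu_k$ is nondecreasing and $0\le\widetilde D\le L$, summation by parts in each residue class gives

$$2^{-k}\sum_{t=1}^n\mu_k(t-1)\big[\widetilde D(u,x_{t-2^k})-\widetilde D(u,x_t)\big]\le L\mu_k(n).$$

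The increments of $Q_k$ are at most $4\le8L$, and $e^v-1\le2v$ on $[0,1]$. Hence

$$2^{-k}\sum_{t=1}^n\mu_k(t-1)\widetilde D(x_t,x_{t-2^k})\ge\frac12\sum_{t=1}^n\mu_k(t-1)\big[Q_k(t)-Q_k(t-1)\big]\ge2L(\mu_k(n)-1).$$

Lemma 1 now yields

$$\sum_{t=1}^n\langle x_t-u,\widehat\ell_t\rangle\le L\sum_{k=0}^K(2-\mu_k(n))\le(K+1)L.\tag{18}$$

The left side is at least $-2\sum_t\|\widehat\ell_t\|_\infty$, so its expectation is at least $-4n$. It follows that $\mathsf E\mu_k(n)\le2K+2+4n/L=O(T)$ for every $k$. By Jensen's inequality,

$$\mathsf EQ_k(n)\le\bar Q:=8L\log(2K+2+4n/L)=O(\log m\,\log T).$$

The bounds (12)–(14) hold for any strategy of the form $p_t=x_{t-1}$. By Cauchy–Schwarz and (12),

$$\mathsf E\sum_{t=1}^nG_k(t)\|x_t-x_{t-2^k}\|_1\le\sqrt{n2^{-k}b_k^2}\,\sqrt{2^k\bar Q}=b_k\sqrt{n\bar Q}.$$

For the profiles considered here, $\sum_kb_k=\Gamma(\omega)$. So (13), (14) and (18) bound the regret by

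$$(K+1)L+\tfrac12\Gamma(\omega)\sqrt{n\bar Q}+7\Gamma(\omega)\sqrt{n\log m}.$$

Since $(K+1)L=O(\sqrt T\log m)=O(\sqrt{n\log m})$, this is $O(\sqrt{\log T})\,\mathrm{Reg}(\omega)$ by (4). ■

### 4.2 Proof of the converse in Theorem 3

Fix a strategy and put $R_0:=nT^{-1/4}$. If its regret over the noiseless channel ever exceeds $R_0$, the profile $\omega=0$ already gives a ratio of at least $T^{1/4}/10$. So assume that its noiseless regret is always at most $R_0$. We force it to move many times, and then choose errors that charge it for each move.

Let $N:=\lfloor\frac1{10}\log T\rfloor$, $s:=\lfloor n/(2Nr)\rfloor$ and $g_i:=8^{i-N-2}$. Since $8^N\le T^{0.21}$, for large $T$ we have

$$N\ge1,\qquad srN\ge n/4,\qquad R_0\le srg_1/8.\tag{19}$$

**The outputs.** There are $N$ phases, each consisting of $r$ steps. Step $q$ of phase $i$ has two parts.

- First come $s$ *quiet* rounds with $c_t=\frac14\mathbf 1$. With the labels of Section 3.2, choose $F$ to be $\{j:\epsilon_{jq}=1\}$ or its complement, so that $F$ has average weight at least $\frac12$ in these rounds.
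- Then come $s$ *active* rounds with $c_t=\frac14\mathbf 1+g_i\mathbf 1_F$.

Any remaining rounds have $c_t=\ell_t=0$. The strategy is deterministic, so this defines a fixed sequence. Write $F_t$ for the set chosen in the step containing round $t$.

Consider the noiseless loss sequence that agrees with $c^n$ through phase $i$ and is zero afterwards. Some expert lies outside all $r$ sets chosen in phase $i$. Apart from the common $\frac14$ per round, its total loss is at most $sr\sum_{i'<i}g_{i'}\le srg_i/7$. The noiseless guarantee and (19) give

$$\sum_{t\text{ active in phase }i}p_t(F_t)\le\frac{R_0}{g_i}+\frac{sr}7\le\frac{15}{56}\,sr.\tag{20}$$

**The true losses.** Put $\ell_t=c_t+\frac14\mathbf 1_{F_t}$ in quiet rounds and $\ell_t=c_t-\frac14\mathbf 1_{F_t}$ in active rounds. These vectors lie in $[0,1]^m$. Let $W$ add the fixed sequence $c_t-\ell_t$ to its input.

The partial sums of each coordinate of $\ell_t-c_t$ stay in $[0,s/4]$. So (2) holds with $\omega(v)=\frac14\min\{v,s\}$. For this profile $\Gamma(\omega)\le3\sqrt s$, and (3) and (4) give $\mathrm{Reg}(\omega)\le25n/\sqrt N$.

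Every expert has the same total under $\ell^n$ as under $c^n$. The regret measured on $c^n$ is at least $-sr\sum_ig_i\ge-sr/56$. By (20), the regret on $\ell^n$ is therefore at least

$$\frac14\Big(\frac12-\frac{15}{56}\Big)srN-\frac{sr}{56}\ge\frac9{224}\,srN\ge\frac n{100}.$$

The ratio to $\mathrm{Reg}(\omega)$ is at least $\sqrt N/2500=\Omega(\sqrt{\log T})$. ■

## 5 Discussion

Accurate estimation implies low regret over channels with arbitrary memory, and (4) gives the best such implication up to constants. At Gaussian accuracy, memory costs a logarithmic factor. Keeping the cost that low requires going beyond exponential weights with a fixed learning rate.

Our characterization concerns the worst channel with a given profile. A particular channel can be easier, as the memoryless Gaussian channel is. Likewise, Theorem 3 concerns the worst profile, and its lower bound uses a profile with nearly linear regret. Adapting within a smaller family may cost less.

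For white noise and individual sequences, a factor $\log n$ remains between (11) and Proposition 3(a). We do not know which bound is tight.

## A Proof of Proposition 2

Let $N:=n^{1/(2-H)}$, and take $n$ large enough that $n\ge8N$.

If $\alpha\le1/N$, take $\widehat\ell_t=\ell_t=(1,0)$. Then $p_{t1}\ge1/(1+e)$ for $t\le N+1$, so the regret is at least $N/4$.

Otherwise let $B:=\lceil1/\alpha\rceil\le2N$ and $\delta:=B^{H-1}/4$. Use $\lfloor n/(4B)\rfloor\ge n/(8B)$ periods of length $4B$, followed by zero losses and estimates. On the four quarters of a period, let $y_t$ take the values $1,1,-1,-1$, and let $z_t$ take the values $1,-1,-1,1$. Set

$$\widehat\ell_{t2}=\ell_{t2}=\tfrac12,\qquad\widehat\ell_{t1}=\tfrac12+\tfrac14y_t,\qquad\ell_{t1}=\widehat\ell_{t1}+\delta z_t.$$

The error on an interval of length $s$ is at most $\delta\min\{s,2B\}\le s^H$. The two experts tie, so the regret is $\sum_tp_{t1}(y_t/4+\delta z_t)$.

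Let $f(i):=1/(1+e^{\alpha i/4})$. Over one period, $\sum_tp_{t1}y_t=f(0)-f(2B)\ge0$, and

$$\sum_tp_{t1}z_t=\sum_{i=0}^{B-1}[f(i)-f(i+B)]+\sum_{i=1}^B[f(i)-f(i+B)].$$

The second sum is nonnegative. In the first, $\alpha i/4<\frac14\le\alpha B/4$. The function $1/(1+e^v)$ has slope below $-\frac15$ on $[0,\frac12]$, so each term is at least $\frac1{20}$. The regret is therefore at least

$$\frac n{8B}\cdot\frac{\delta B}{20}=\frac{nB^{H-1}}{640}\ge\frac N{1280}.\qquad■$$

## B White noise

**Proof of (11).** Let $K'=\lfloor\log_2n\rfloor$, $\lambda=\sqrt{n/(8\log m)}$ and $\nu_k=2^{-k-1}\sigma\sqrt{mn}$. Let $x_t$ minimize

$$\langle x,c_t\rangle+\lambda D(x\|x_{t-1})+\sum_{k<K'}\frac{\nu_k}2\|x-x_{t-2^k}\|_2^2$$

over the simplex. Every $u$ is within Euclidean distance 1 of the uniform distribution. Combine Proposition 1, Lemma 1 and (15) as in Section 2.2, with Cauchy–Schwarz in place of Hölder's inequality. For every realization and every $u$, the sum $\sum_t\langle p_t-u,\ell_t\rangle$ is at most

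$$\lambda\log m+\frac n{8\lambda}+\sum_{k<K'}\Big(\frac{2^k\nu_k}2+\frac1{8\nu_k}\sum_{t=1}^n\|A_k(t)\|_2^2\Big)+2\sum_t\|A_{K'}(t)\|_2.$$

This bound depends only on the noise, and $\mathsf E\|A_k(t)\|_2^2\le m\sigma^22^{-k}$. The first two terms add up to $\sqrt{(n/2)\log m}$. In expectation, each level contributes at most $\frac12\sigma\sqrt{mn}$, and the last term contributes at most $4\sqrt2\,\sigma\sqrt{mn}$. ■

Both lower bounds use the following padding. Let $Z'\in\mathbb R^{mn}$ be centered with covariance $\Sigma\preceq\sigma^2I$. Take $\chi\sim\mathrm{Bern}(\delta)$ and $G\sim\mathcal N(0,\sigma^2I-\Sigma)$, independent of each other and of everything else. Then $Z=Z'+\chi G/\sqrt\delta$ is white, and $Z=Z'$ when $\chi=0$. Below, $\mathbf e_j$ is the $j$-th unit vector.

**Proof of Proposition 3(a).** Let $J,J'$ be uniform on $[m]$ and let $\zeta$ be a uniform sign, all independent. Put $\eta=\min\{1,\sigma\sqrt{m/n}\}$ and $Z'_t=\eta\zeta\mathbf e_{J'}$ for all $t$. The covariance of $Z'$ has norm $\eta^2n/m\le\sigma^2$, so we may pad it with $\delta=\frac12$.

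Take $\ell_t=\mathbf 1-\eta\mathbf e_J$, which is independent of the noise. The regret in round $t$ is $\eta(1-p_{tJ})\ge0$. The event $\{\chi=0,\ \zeta=-1,\ J\ne J'\}$ has probability at least $\frac18$. On it, the outputs are symmetric in $J$ and $J'$, so the conditional mean of $p_{tJ}$ is at most $\frac12$. The average regret is at least $\eta n/16$. ■

**Proof of Proposition 3(b).** The construction uses the classical example showing that triangular truncation is unbounded [Kwapień and Pełczyński, 1970].

Let $(w_i)_{i\in\mathbb Z}$ be i.i.d. standard Gaussians, and let $J$ be uniform on $[m]$ and independent of them. With $\rho=\sigma\sqrt m/8$ and $d_0=\lceil\sqrt n\,\rceil$, put

$$U_t=\rho\sum_{d_0<d\le n}\frac{w_{t+d}}d,\qquad V_t=\rho\sum_{d_0<d\le n}\frac{w_{t-d}}d,\qquad Z'_t=(V_t-U_t)\mathbf e_J.$$

All partial sums of $\sum_{d\ge1}\sin(d\theta)/d$ are bounded by 2 in absolute value. So the filter that produces $V-U$ has gain at most $8\rho$ at every frequency. The covariance of $Z'$ is then at most $(64\rho^2/m)I=\sigma^2I$. Pad it with $\delta=n^{-2}$.

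First ignore the padding and the range constraint, and take $\ell_t=\frac12\mathbf 1+U_t\mathbf e_J$. The outputs are $c_t=\frac12\mathbf 1+V_t\mathbf e_J$, and the realized regret is

$$R=\sum_{t=1}^np_{tJ}U_t+\max\Big\{0,-\sum_{t=1}^nU_t\Big\}.$$

The first sum has mean zero, because $U_t$ is independent of $(J,c^{t-1})$. For $n/2<i\le n$ and large $n$, the coefficient of $w_i$ in $\sum_tU_t$ is $\rho\sum_{d_0<d<i}1/d\ge\frac\rho3\log n$. Thus

$$\mathsf ER=\sqrt{\frac{\operatorname{Var}(\sum_tU_t)}{2\pi}}\ge\frac{\rho\sqrt n\log n}{11}.$$

Now let $\mathcal E:=\{\chi=1\}\cup\{\max_t|U_t|>\frac12\}$, and replace all losses by $\frac12\mathbf 1$ on $\mathcal E$. The losses then lie in $[0,1]^m$, and the actual regret is $R\,\mathbb 1\{\mathcal E^c\}$.

We have $\operatorname{Var}U_t\le\rho^2/\sqrt n\le n^{-1/4}/64$. So for large $n$,

$$\mathbb P(\mathcal E)\le n^{-2}+2ne^{-8n^{1/4}}\le4n^{-2}.$$

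Since $|R|\le2\sum_t|U_t|$, Cauchy–Schwarz gives $\mathsf E[|R|\,\mathbb 1\{\mathcal E\}]\le2n\rho\sqrt{\mathbb P(\mathcal E)}\le4\rho$. The expected regret is therefore at least $\rho(\sqrt n\log n/11-4)$. ■
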